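# A Carathéodory theorem for Markov bases and distance reduction in several steps

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Consider a model with $r$ degrees of freedom whose sufficient statistic fixes the sample size. We prove that, for every Markov basis, any two states of a fiber are joined within the fiber by at most $2^{O(r\log^2 2r)}$ integer multiples of moves. This bound does not depend on the entries of the defining matrix, the number of cells, the basis or the sample size. If the moves have degree at most $s$, we also prove that the graph distance is at most $(4rs)^{3\log 4rs}$ times the 1-norm distance. We use these results to determine the worst case in a question of Takemura and Aoki. For $s\ge2$ and $r\ge11$, the largest number of steps that such a basis can need in order to reduce the 1-norm is $s^{\Theta(r)}$.

## 1 Introduction

A Markov basis connects every fiber of a model (Diaconis and Sturmfels (1998)), but its definition says nothing about the length of the connecting paths. Takemura and Aoki (2004) singled out the bases with which any two distinct states can be brought closer in the 1-norm by one move. For these bases a fiber of sample size $n$ has diameter at most $2n$, whatever the model. They observed that every Markov basis reduces the 1-norm in some finite number $k$ of steps, and asked for the least such $k$. The case $k=1$ has since been studied for monomial curves by Clarke and Kosta (2024) and for graphs by Clarke, Kosta and Milner (2026).

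For general Markov bases the closest earlier work is Stanley and Windisch (2018). Their Proposition 3.7 bounds the graph distance by a constant times the 1-norm. They also consider the addition of an arbitrary multiple of a move, which we call a *jump*. Jumps are the transitions of the heat-bath chain of Diaconis and Sturmfels. Their Theorem 3.15 bounds the number of jumps between two states by a constant. Both constants depend on the matrix and on the basis, since they are defined through path lengths in the fibers of all primitive moves. For the Graver basis they obtain a uniform bound, twice the number of cells, from the integer Carathéodory theorem of Sebő (1990).

In this paper we show that uniform bounds hold for all Markov bases. Our main result, Theorem 1, bounds the number of jumps by a function of the degrees of freedom $r$ alone. This is so although minimal Markov bases can have arbitrarily many elements, of arbitrarily high degree, already for $r=2$. It follows that fiber diameters are linear in $n$ with a constant depending only on $r$. Theorem 2 gives a constant that is quasi-polynomial in $r$ and the largest degree $s$ of a move. In this sense every Markov basis reduces the distance on average.

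The first reduction, however, can be exponentially more expensive than the average. Theorem 3 shows that the worst value of $k$ is $s^{\Theta(r)}$ for $s\ge2$ and $r\ge11$. The lower bound holds even for a unique minimal Markov basis.

One ingredient is the halving argument of Kalai and Kleitman (1992), in the layered form of Eisenbrand, Hähnle, Razborov and Rothvoß (2010). See Santos (2013) for its version for multisets. Applied directly to a fiber with $N$ cells, it gives a bound that grows like $n^{O(\log N)}$. We remove this dependence on $n$ by applying it to rounded cell frequencies and then using the convexity of fibers, in particular the flatness theorem.

Section 2 fixes notation and collects the facts we need. Section 3 contains the three theorems. Section 4 gives examples and discusses what remains open.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal I$ be a finite set of cells and let $A$ be a non-negative integer matrix with columns indexed by $\mathcal I$. Throughout we assume that $(1,\dots,1)$ lies in the row space of $A$. A *fiber* is a non-empty set of the form
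$$\mathcal F_t=\{x\in\mathbb N^{\mathcal I}\mid Ax=t\}.$$
Its elements have a common sample size $|x|$, where $|\cdot|$ is the 1-norm. The number of *degrees of freedom* is $r=\dim\ker A$, and we assume $r\ge1$.

A *move* is an integer vector $z=z^+-z^-$ with $Az=0$. Its degree is $\deg z=|z^+|=|z|/2$. A sum of moves is *conformal* if no signs cancel, and a non-zero move is *primitive* if it is not a conformal sum of two non-zero moves. Every move is a conformal sum of primitive moves.

Let $\mathcal B$ be a finite set of non-zero moves. A *step* is a transition $x\to x\pm b$, $b\in\mathcal B$, between non-negative integer vectors. The set $\mathcal B$ is a *Markov basis* if steps connect every fiber. The difference of the two elements of a two-element fiber is *indispensable*: up to sign, it belongs to every Markov basis.

Inequalities between vectors are coordinatewise, and $x\wedge y$ is the coordinatewise minimum. Logarithms are to base 2, and constants implied by $O$ and $\Theta$ are absolute.

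### 2.2 Steps, jumps and subfibers

Fix a Markov basis $\mathcal B$. A *jump* is a transition $x\to x+\lambda b$ between non-negative integer vectors, with $b\in\mathcal B$ and $\lambda\in\mathbb Z$. By convexity it can be carried out as $|\lambda|$ steps.

Let $d_{\mathcal B}(x,y)$ and $c_{\mathcal B}(x,y)$ be the least number of steps and of jumps, respectively, leading from $x$ to $y$. For a move $z$ we write
$$d(z)=d_{\mathcal B}(z^-,z^+),\qquad c(z)=c_{\mathcal B}(z^-,z^+).$$

A *subfiber* of $\mathcal F=\mathcal F_t$ is a non-empty set of the form
$$\mathcal F^w=\{x\in\mathcal F\mid x\ge w\}=w+\mathcal F_{t-Aw},\qquad w\in\mathbb N^{\mathcal I}.$$

**Lemma 1**

*(i) Every subfiber is connected by steps that stay inside it.*

*(ii) For $x,y\in\mathcal F$, the numbers $d(y-x)$ and $c(y-x)$ are the least numbers of steps and of jumps from $x$ to $y$ inside $\mathcal F^{x\wedge y}$. In particular $d_{\mathcal B}(x,y)\le d(y-x)$ and $c_{\mathcal B}(x,y)\le c(y-x)$.*

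*(iii) $c(\lambda z)\le c(z)$ for every move $z$ and every $\lambda\in\mathbb N$.*

**Proof.** A subfiber is a translate of a fiber, which gives (i). For $z=y-x$ we have $x=(x\wedge y)+z^-$ and $y=(x\wedge y)+z^+$, which gives (ii). For (iii), multiply all states of a sequence of jumps from $z^-$ to $z^+$ by $\lambda$. Q.E.D.

The scaling in (iii) is also used in Lemma 3.14 of Stanley and Windisch (2018).

### 2.3 Two facts on convex bodies

The *dimension* of a fiber $\mathcal F$ is the dimension $m\le r$ of its affine hull. Put
$$Q(\mathcal F)=\{u\in\operatorname{aff}\mathcal F\mid u\ge0\}.$$
This is an $m$-dimensional polytope whose integer points are exactly the elements of $\mathcal F$. The integer points of $\operatorname{aff}\mathcal F$ form an affine lattice of rank $m$.

Let $m\ge1$ and let $K\subset\operatorname{aff}\mathcal F$ be an $m$-dimensional convex body. Its *width* is the minimum of $\max_K\varphi-\min_K\varphi$ over the non-constant affine functions $\varphi$ on $\operatorname{aff}\mathcal F$ that are integer valued on this lattice. We use two known facts.

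**Flatness theorem** (in the form of Kannan and Lovász (1988)). There is an absolute constant $c_0$ such that every such $K$ of width at least $c_0m^2$ contains a lattice point.

**Centroid inequality** (see Schneider (2014)). If $g$ is the centroid of $K$, then
$$g-\frac1m(u-g)\in K\qquad\text{for all }u\in K.\tag{1}$$

## 3 Distances under an arbitrary Markov basis

We first prove the halving lemma (Lemma 2). We then bound the number of jumps (Lemmas 3 and 4, Theorem 1) and the number of steps (Theorem 2). Finally we treat distance reduction in several steps (Proposition 1, Theorem 3).

### 3.1 A halving lemma

Let $J\subset\mathcal I$, and for each $j\in J$ let $\pi_j:\mathbb N\to\mathbb N$ be non-decreasing. We regard $\pi(x)=(\pi_j(x_j))_{j\in J}$ as a rounding of $x$. A *run* of a path of steps is a maximal subpath on which $\pi$ is constant. A run may consist of a single state.

**Lemma 2** *Suppose that $1\le|J|\le N$ and that $|\pi(u)|\le H$ for all $u$ in a fiber $\mathcal F$. Then any $x,y\in\mathcal F$ are joined by a path of steps with at most $(2H+1)^{\log 2N}$ runs.*

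**Proof.** We may assume that $H$ is an integer. For $u\in\mathcal F$ let $\eta(u)$ be the least number of steps changing $\pi$ on a path from $x$ to $u$. A step changes $\eta$ by at most one, and it preserves $\eta$ if it preserves $\pi$.

For $v\in\mathbb N^J$ put
$$\mathcal F(v)=\{u\in\mathcal F\mid\pi(u)\ge v\},\qquad E(v)=\eta(\mathcal F(v)).$$
Since the $\pi_j$ are non-decreasing, $\mathcal F(v)$ is empty or a subfiber. By Lemma 1(i), $E(v)$ is an interval of integers.

Let $1_j$ denote the $j$-th unit vector. For an interval $E\subset E(v)$, call $j\in J$ *active for $(v,E)$* if $E(v+1_j)$ meets $E$. We prove the following for $l,D\in\mathbb N$ by induction on $l+D$.

> If $|v|\ge H-D$ and fewer than $2^l$ cells are active for $(v,E)$, then $E$ has at most $(2D+1)^l$ elements.

If $l=0$ or $D=0$, no cell is active. Then every $u\in\mathcal F(v)$ with $\eta(u)\in E$ satisfies $\pi(u)=v$. If $E$ contained both $i$ and $i+1$, the connected set $\mathcal F(v)$ would contain a step from level $\eta=i$ to level $\eta=i+1$. This step would preserve $\pi$, a contradiction. So $E$ has at most one element.

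Now let $l,D\ge1$. Let $E_1$ be the longest initial segment of $E$ with fewer than $2^{l-1}$ active cells, and let $E_2$ be the longest such final segment. By induction each has at most $(2D+1)^{l-1}$ elements.

Suppose that the remaining interval $E_0=[i_1,i_2]$ is non-empty. Both $E_1\cup\{i_1\}$ and $\{i_2\}\cup E_2$ have at least $2^{l-1}$ active cells, so they have a common active cell $j$. The interval $E(v+1_j)$ therefore contains $E_0$. A cell active for $(v+1_j,E_0)$ is also active for $(v,E)$. By induction $E_0$ has at most $(2D-1)^l$ elements. The claim follows from
$$(2D-1)^l+2(2D+1)^{l-1}\le(2D+1)^l.$$

Apply the claim with $v=0$, $E=E(0)$, $D=H$ and $l=\lfloor\log N\rfloor+1$. Since $E(0)$ contains $0,\dots,\eta(y)$, we obtain $\eta(y)+1\le(2H+1)^{\log 2N}$. Q.E.D.

### 3.2 The number of jumps

Let $T_m$ be the supremum of $c_{\mathcal B}(x,y)$ over all pairs in fibers of dimension at most $m$. Thus $T_0=0$. We first show that a narrow fiber can be crossed through a few subfibers of lower dimension.

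**Lemma 3** *Let $\mathcal F$ have dimension $m\ge1$, and let $Q(\mathcal F)$ have width at most $W$. Then for all $x,y\in\mathcal F$,*
$$c_{\mathcal B}(x,y)+1\le(4mW+1)^{\log 4m}\,(T_{m-1}+1).$$

**Proof.** Let $\varphi$ attain the width of $Q=Q(\mathcal F)$. At a point of $Q$ maximizing $\varphi$, Farkas' lemma expresses the linear part of $-\varphi$ as a non-negative combination of the linear parts of the coordinates vanishing there. These are linear functions on an $m$-dimensional space, so by Carathéodory's theorem at most $m$ of them are needed. The same argument applies to the minimum.

Hence there are real vectors $\alpha,\beta\ge0$, each with at most $m$ non-zero entries, such that on $\operatorname{aff}\mathcal F$
$$\max_Q\varphi-\varphi(u)=\alpha\cdot u,\qquad \varphi(u)-\min_Q\varphi=\beta\cdot u.$$
Put $\omega=\alpha+\beta$. Then $\omega\cdot u$ is constant on $\mathcal F$ and at most $W$. Apply Lemma 2 with
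$$J=\operatorname{supp}\omega,\qquad \pi_j(u_j)=\lfloor 2m\omega_ju_j\rfloor,\qquad N=2m,\qquad H=2mW.$$
This gives a path from $x$ to $y$ with at most $(4mW+1)^{\log 4m}$ runs.

Let $u,u'$ be the ends of a run, and put $w=u\wedge u'$. For $j\in J$ we have $\omega_j|u_j-u'_j|<1/(2m)$. Therefore $\omega\cdot(u-w)<1$. For any $v,v'\in\mathcal F^w$,
$$\varphi(v)-\varphi(v')=\beta\cdot(v-v')\le\beta\cdot(v-w)\le\omega\cdot(v-w)=\omega\cdot(u-w)<1.$$
Since $\varphi$ is integer valued on $\mathcal F$, it is constant on $\mathcal F^w$. Thus $\mathcal F^w$ has dimension less than $m$, and the run can be replaced by at most $T_{m-1}$ jumps. Consecutive runs are separated by one step, so the bound follows. Q.E.D.

Next we cross an arbitrary fiber by a few multiples of moves whose own fibers are narrow or of lower dimension. These moves need not belong to $\mathcal B$. Put
$$W_m=c_0m^2(m+1)^3,\qquad K_m=(4mW_m+1)^{\log 4m}.$$

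**Lemma 4** *For $m\ge1$ we have $T_m+1\le(2m+3)K_m(T_{m-1}+1)$.*

**Proof.** Put $R=K_m(T_{m-1}+1)-1$, so that $R\ge T_{m-1}$. It suffices to prove $c_{\mathcal B}(x,y)\le(2m+3)R$ for $x,y$ in a fiber $\mathcal F$ of dimension $m$.

Let $Q=Q(\mathcal F)$ have width $W$ and centroid $g$. By Lemma 3 we may assume $W>W_m$. Put
$$\varepsilon=\frac{c_0m^2(m+1)}{W},\qquad \delta=(m+1)^2\varepsilon=\frac{W_m}{W}<1.$$

We first note that, for $u,u'\in\mathcal F$,
$$u\wedge u'\ge(1-\delta)v\ \text{ for some }v\in Q\quad\Longrightarrow\quad c(u'-u)\le R.\tag{2}$$
Indeed, let $w=u\wedge u'$. If $\mathcal F^w$ has dimension less than $m$, then $c(u'-u)\le T_{m-1}$. Otherwise it has the same affine hull as $\mathcal F$. Its polytope $\{p\in Q\mid p\ge w\}$ is then contained in $(1-\delta)v+\delta Q$, so it has width at most $\delta W=W_m$. Lemma 3, applied to the fiber $\mathcal F^w-w$, gives (2).

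Consider the small copy $Q_x=(1-\varepsilon)x+\varepsilon Q\subset Q$, whose centroid is $g_x=(1-\varepsilon)x+\varepsilon g$. We claim that
$$g_x\in\operatorname{conv}(\mathcal F\cap Q_x).\tag{3}$$
Let $\psi$ be any affine function and let $v$ maximize it on $Q_x$. The body $(mv+Q_x)/(m+1)$ is contained in $Q_x$ and has width $\varepsilon W/(m+1)=c_0m^2$. By the flatness theorem it contains some $p\in\mathcal F$. Then
$$\psi(p)\ge\frac{m\max_{Q_x}\psi+\min_{Q_x}\psi}{m+1}\ge\psi(g_x).$$
The second inequality follows from (1) for $Q_x$, applied to a minimizer of $\psi$. Hence no hyperplane strictly separates $g_x$ from the finite set $\mathcal F\cap Q_x$, which proves (3).

By (3) and Carathéodory's theorem, $g_x=\sum_{i=0}^m\lambda_ip_i$ is a convex combination of points $p_i\in\mathcal F\cap Q_x$. Write
$$z_i=p_i-x=\varepsilon(v_i-x),\qquad v_i\in Q.$$
Since $x\wedge p_i\ge(1-\varepsilon)x\ge(1-\delta)x$, statement (2) gives $c(z_i)\le R$. We also have $g=x+\sum_i(\lambda_i/\varepsilon)z_i$.

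Put $n_i=\lfloor\lambda_i/\varepsilon\rfloor$. Each partial sum
$$x+\sum_{i\le j}n_iz_i=\Bigl(1-\sum_{i\le j}\varepsilon n_i\Bigr)x+\sum_{i\le j}\varepsilon n_iv_i$$
is an integer point and a convex combination of points of $Q$. It therefore lies in $\mathcal F$. By Lemma 1(ii) and (iii), the full sum $x'=x+\sum_in_iz_i$ satisfies
$$c_{\mathcal B}(x,x')\le(m+1)R.$$

Since points of $Q$ are non-negative, (1) gives $v_i\le(m+1)g$. Thus $z_i\le\varepsilon(m+1)g$, and
$$x'=g-\sum_{i=0}^m\Bigl(\frac{\lambda_i}{\varepsilon}-n_i\Bigr)z_i\ge(1-\delta)g.$$
In the same way, at most $(m+1)R$ jumps lead from $y$ to some $y'\ge(1-\delta)g$. By (2), $c_{\mathcal B}(x',y')\le R$. Adding the three bounds completes the proof. Q.E.D.

Define
$$f(r)=\prod_{m=1}^r(2m+3)K_m.$$
Since $\log K_m=O(\log^2 2m)$, induction on Lemma 4 gives our main result.

**Theorem 1** *Let $A$ have $r$ degrees of freedom and let $\mathcal B$ be any Markov basis for $A$. Then for all $x,y$ in the same fiber,*
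$$c_{\mathcal B}(x,y)\le f(r)=2^{O(r\log^2 2r)}.$$
*For a fiber of dimension $m$, the bound $f(m)$ holds.*

**Corollary 1** *Under the same assumptions the following hold.*

*(i) $d_{\mathcal B}(x,y)\le f(r)\deg(y-x)$. In particular, a fiber of sample size $n$ has diameter at most $f(r)n$.*

*(ii) Every binomial $X^x-X^y$ of the toric ideal $I_A$ lies in an ideal generated by at most $f(r)$ of the binomials $X^{b^+}-X^{b^-}$, $b\in\mathcal B$.*

*(iii) For fixed $r$, a sequence of at most $f(r)$ jumps from $x$ to $y$ can be found in time polynomial in the binary size of $\mathcal B$, $x$ and $y$.*

**Proof.** For (i), let $z=y-x$ and apply Theorem 1 in the fiber of $z^\pm$. There a jump by $\lambda b$ has $|\lambda|\le\deg z$.

For (ii), note that the binomial of a jump by $\lambda b$ is divisible by $X^{b^+}-X^{b^-}$.

For (iii), try all sequences of at most $f(r)$ elements of $\mathcal B$. For each sequence, the admissible multiplicities are the integer solutions of a system of linear inequalities in at most $f(r)$ unknowns. Such a system can be solved in polynomial time (Lenstra (1983)). Q.E.D.

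**Remark 1** The theorem needs connectivity of all subfibers, not only of the given fiber. Example 3.11 of Stanley and Windisch (2018) is a planar staircase that is connected by two unit vectors but needs arbitrarily many jumps. On the other hand, the proof of Theorem 1 uses our assumption on the row space only to ensure that $Q(\mathcal F)$ is bounded. The theorem therefore holds for every integer matrix with $\ker A\cap\mathbb N^{\mathcal I}=\{0\}$.

### 3.3 The number of steps for moves of bounded degree

When the degrees of the moves are moderate, the constant in Corollary 1(i) can be made much smaller. We truncate the frequencies at a threshold, a device familiar from Rackoff (1978). The halving lemma then handles the small frequencies, and convexity handles the large ones.

**Theorem 2** *Let $A$ have $r$ degrees of freedom and let $\mathcal B$ be a Markov basis whose moves have degree at most $s$. Then for all $x,y$ in the same fiber,*
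$$d_{\mathcal B}(x,y)\le(4rs)^{3\log 4rs}\,\deg(y-x).$$

**Proof.** Put $\rho=rs$. Let $J$ be the set of cells at which some move is non-zero. Since $r$ elements of $\mathcal B$ span $\ker A$, we have $|J|\le2\rho$.

For a move $z$ of degree at most $2\rho$, apply Lemma 2 to the fiber of $z^\pm$ with each $\pi_j$ the identity. Every step changes $\pi$, so
$$\deg z\le2\rho\quad\Longrightarrow\quad d(z)\le L_0-1,\qquad\text{where }L_0=(4\rho+1)^{\log 4\rho}.\tag{4}$$

Now let $z=y-x$ have degree $n\ge1$, and let $\mathcal F$ be the fiber of $z^\pm$. Apply Lemma 2 with $\pi_j(u_j)=\min(u_j,\rho)$ and $H=2\rho^2$. We obtain a path from $z^-$ to $z^+$ with at most
$$L_1=(4\rho^2+1)^{\log 4\rho}$$
runs.

Let $u,u'$ be the ends of a run and put $Z=\{j\in J\mid u_j\ge\rho\}$. Along the run, the frequencies outside $Z$ are constant and those in $Z$ remain at least $\rho$. Hence the moves used in the run are supported in $Z$. Choose among them a basis $b_1,\dots,b_l$ of their real span. Then $l\le r$, and the span contains $u'-u$.

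For $0<i<n$, expand $(i/n)(u'-u)$ in this basis, round each coefficient to a nearest integer, and add $u$. Call the resulting integer vector $u^{(i)}$. It differs from $u+(i/n)(u'-u)$ by a vector supported in $Z$ with 1-norm at most
$$\tfrac12(|b_1|+\dots+|b_l|)\le\rho.$$
All points of the segment from $u$ to $u'$ are at least $\rho$ on $Z$. Therefore $u^{(i)}\ge0$, and so $u^{(i)}\in\mathcal F$.

Put $u^{(0)}=u$ and $u^{(n)}=u'$. Since $|u'-u|\le2n$, we have
$$|u^{(i+1)}-u^{(i)}|\le2+2\rho\le4\rho.$$
By (4) and Lemma 1(ii), the run can be replaced by at most $n(L_0-1)$ steps. Including the steps between runs, we get $d(z)\le nL_0L_1$. The theorem follows from Lemma 1(ii) and $(4\rho+1)(4\rho^2+1)\le(4\rho)^3$. Q.E.D.

### 3.4 Distance reduction in several steps

Let $k(\mathcal B)$ be the least $k$ such that, for any distinct $x,y$ in a fiber, there are $x',y'$ in that fiber with
$$d_{\mathcal B}(x,x')+d_{\mathcal B}(y,y')\le k,\qquad |x'-y'|<|x-y|.$$
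Thus $\mathcal B$ is 1-norm reducing exactly when $k(\mathcal B)=1$. Theorem 2 does not imply that $k(\mathcal B)$ is small, because the 1-norm may stay constant for a long time and then fall quickly. We construct bases for which this must happen.

Call a set $\mathcal C$ of integer vectors *connecting* if steps from $\mathcal C$ join any two non-negative integer vectors whose difference lies in $\mathbb Z\mathcal C$. The empty set is connecting. The next lemma is the standard gluing construction (see Fischer, Morris and Shapiro (1997)).

**Lemma 5** *Let $\mathcal C_1,\mathcal C_2$ be connecting sets on disjoint sets of cells $\mathcal I_1,\mathcal I_2$, and let $w_i\in\mathbb N^{\mathcal I_i}$. Then $\mathcal C_1\cup\mathcal C_2\cup\{w_1-w_2\}$ is connecting.*

**Proof.** Suppose $x-y=z_1+z_2+\lambda(w_1-w_2)$ with $z_i\in\mathbb Z\mathcal C_i$. By symmetry we may assume $\lambda\ge0$. Split $x$ and $y$ according to $\mathcal I_1,\mathcal I_2$. We can pass successively through
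$$(x_1,x_2),\quad(y_1+\lambda w_1,x_2),\quad(y_1,x_2+\lambda w_2),\quad(y_1,y_2),$$
using $\mathcal C_1$, then the new vector, then $\mathcal C_2$. Q.E.D.

**Proposition 1** *Let $s\ge2$, $r\ge7$ and $m=\lfloor(r-3)/4\rfloor$. There is a model with $r$ degrees of freedom such that:*

*(i) it has a unique minimal Markov basis $\mathcal B$ up to signs, consisting of $r$ moves of degree at most $s$;*

*(ii) $k(\mathcal B)>s^{m-1}$;*

*(iii) every 1-norm reducing Markov basis contains a move of degree at least $s^m$.*

**Proof.** It suffices to treat $r=4m+3$, since we may append up to three moves of degree one on disjoint pairs of new cells. We write states as monomials and moves as binomials.

Take cells $a_0,\dots,a_m,g_0,\dots,g_m,h,p,q,e$ and the vectors
$$\alpha_j=a_j^s-a_{j+1}h^{s-1},\qquad \gamma_j=g_j^s-g_{j+1}h^{s-1}\quad(0\le j<m),\qquad \beta=a_mp-g_mq.$$
Take a second, primed copy of these cells and vectors, and add
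$$\zeta=g_0e-g_0'e'.$$
Let $\mathcal B$ consist of these $4m+3$ vectors.

The set $\mathcal B$ is connecting, by repeated use of Lemma 5. In each copy, first glue the cell sets $\{a_m,p,h,e\}$ and $\{g_m,q\}$ by $\beta$. Then attach the single cells $a_{m-1},\dots,a_0$ and $g_{m-1},\dots,g_0$ in turn, by the $\alpha_j$ and $\gamma_j$. Finally glue the two copies by $\zeta$.

Consider the square submatrix of $\mathcal B$ on the cells $a_j,g_j,a'_j,g'_j$ with $j\ge1$, together with $p,p',e$. The cells $p,p',e$ occur only in $\beta,\beta',\zeta$, respectively, and the remaining block is triangular with diagonal entries $-1$. The determinant is therefore $\pm1$. Hence $\mathcal B$ is linearly independent, and $\mathbb Z\mathcal B$ contains every integer vector of its real span.

It follows that $\mathbb Z\mathcal B$ is the integer kernel of an integer matrix $A$. All elements of $\mathcal B$ have coordinate sum zero. We may thus include the row $(1,\dots,1)$ in $A$ and use it to make the other rows non-negative. Then $\mathcal B$ is a Markov basis for $A$.

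None of the monomials occurring in $\mathcal B$ divides another. So the fiber of each of its moves has exactly two elements, and all its moves are indispensable. This proves (i).

Put $M=s^m$ and
$$x=a_0^M\,p\,e^M\,q',\qquad y=(a_0')^M\,p'\,(e')^M\,q.$$
These states have disjoint supports. They lie in one fiber, because the $\alpha_j$, then $\beta$, then the $\gamma_j$ give
$$a_0^Mp\ \sim\ a_mh^{M-1}p\ \sim\ g_mh^{M-1}q\ \sim\ g_0^Mq,$$
the same holds with primes, and $\zeta$ turns $g_0^Me^M$ into $(g_0')^M(e')^M$.

Let $S=\{a_0,\dots,a_{m-1},h,p,e,q'\}$. At a state supported in $S$, only moves $\pm\alpha_j$ can be applicable. These moves preserve
$$\mu(u)=\sum_{j=0}^m s^ju_{a_j}.$$
A path from $x$ can acquire a cell outside $S$ only by first producing $a_m$. Since $\mu(x)=s^m$, the frequency of $a_0$ is zero at that moment. This takes at least $s^{m-1}$ steps.

Consequently every state within $s^{m-1}$ steps of $x$ is supported in $S\cup\{a_m\}$. The corresponding set of cells for $y$ is obtained by exchanging primed and unprimed letters, and the two sets are disjoint. So the 1-norm cannot decrease within $s^{m-1}$ steps, which proves (ii).

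For (iii), suppose that a move $z$ reduces the distance between $x$ and $y$. By symmetry assume that it is added to $x$. Then $z^-\le x$, and the support of $z^+$ meets that of $y$. If $\deg z<s^m$, then $\mu(z^-)<s^m$, so no $\mathcal B$-path from $z^-$ can produce $a_m$. The whole fiber of $z^-$ is then supported in $S$. This contradicts the condition on $z^+$. Q.E.D.

Let $\kappa(r,s)$ be the supremum of $k(\mathcal B)$ over all models with $r$ degrees of freedom and all their Markov bases with moves of degree at most $s$.

**Theorem 3** *There is an absolute constant $C$ such that, for $s\ge2$ and $r\ge7$,*
$$s^{\lfloor(r-7)/4\rfloor}<\kappa(r,s)\le s^{Cr}.$$
*In particular $\kappa(r,s)=s^{\Theta(r)}$ for $s\ge2$ and $r\ge11$.*

**Proof.** The lower bound is Proposition 1(ii).

For the upper bound, let $x\ne y$ lie in one fiber and take a term $z$ of a conformal decomposition of $y-x$ into primitive moves. Then $x+z$ lies in the fiber and is closer to $y$. Hence $k(\mathcal B)$ is at most the largest value of $d(z)$ over primitive $z$.

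We bound the degree of a primitive $z$ by the usual argument (compare Chapter 4 of Sturmfels (1996)). Let $b_1,\dots,b_r\in\mathcal B$ span $\ker A$, and intersect $\ker A$ with a closed orthant containing $z$. Each extreme ray of this cone is cut out in $\ker A$ by the vanishing of $r-1$ coordinates. By Cramer's rule and Hadamard's inequality, it contains a non-zero move $\sum_i\Delta_ib_i$ with integers $|\Delta_i|\le(2s)^{r-1}$. This move has degree at most $r(2s)^r$.

Now $z$ is a non-negative combination of at most $r$ such moves. Since $z$ is primitive, no coefficient exceeds one. Thus $\deg z\le r^2(2s)^r$. Corollary 1(i) and Theorem 2 give
$$k(\mathcal B)\le r^2(2s)^r\min\bigl\{f(r),\ (4rs)^{3\log 4rs}\bigr\}.$$
If $\log s\ge\log^2 2r$, the first term of the minimum is $s^{O(r)}$. Otherwise the second term is $2^{O(\log^4 2r)}$, which is at most $2^{O(r)}$. In both cases $k(\mathcal B)\le s^{O(r)}$. Q.E.D.

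## 4 Examples and some discussion

### 4.1 Examples

**One-way contingency tables.** Let $A=(1,\dots,1)$ have cells $u_0,\dots,u_r$, and let $\mathcal B=\{u_i-u_{i+1}\mid0\le i<r\}$. Passing from $u_0^n$ to $u_r^n$ takes exactly $r$ jumps or $rn$ steps. So the constants in Theorems 1 and 2 cannot be replaced by anything smaller than $r$.

**Poisson regression.** For $\ell\ge3$ let
$$A=\begin{bmatrix}1&1&1&1\\0&1&\ell-1&\ell\end{bmatrix},$$
with cells $u_0,\dots,u_3$. Here $r=2$. Consider $t=(\ell-1,(\ell-1)(i+1))$ with $0\le i\le\ell-2$. The equations force $x_1+x_3\in\{0,\ell-1\}$, so
$$\mathcal F_t=\{u_1^{\ell-1-i}u_3^{\,i},\ \ u_0^{\ell-2-i}u_2^{\,i+1}\}.$$
Every Markov basis therefore contains at least $\ell-1$ moves of degree $\ell-1$. Nevertheless, by Theorem 1 any two states of any fiber are joined by a number of jumps that does not depend on $\ell$.

**A model with three degrees of freedom.** For $n\ge1$ take six cells and
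$$\mathcal B=\{a_0-a_1,\ \ g_0-g_1,\ \ a_1^np-g_1^nq\}.$$
As in Proposition 1, this is a Markov basis of a model with $r=3$. The fiber of $a_0^np$ is a path with $2n+2$ states. It consists of the states $a_0^ia_1^{n-i}p$ and $g_0^ig_1^{n-i}q$, $0\le i\le n$.

Reducing the 1-norm between its two ends takes $n+1$ steps, whereas three jumps join them. Thus $k(\mathcal B)$ admits no bound in terms of $r$ alone. In the graph of jumps, this fiber consists of two complete graphs joined by a single edge.

### 4.2 Some discussions

Our results concern path lengths and do not bound mixing times. The last example shows that Theorem 1 cannot be turned into a spectral gap bound depending only on $r$. For the uniform distribution, any chain that moves by jumps on that fiber has conductance at most $1/(n+1)$.

Theorem 3 determines the worst case of $k$ up to a constant factor in the exponent. We have no matching lower bounds for Theorems 1 and 2, for which the one-way table gives only $r$. It remains open whether a number of jumps polynomial in $r$ suffices for every Markov basis.
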